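# Computational Limits of Maximum Bernstein Likelihood Estimation in the Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With a step-function baseline, Cox's model is fitted by maximizing a concave function. It is shown that with a Bernstein polynomial baseline even approximate maximization is NP-hard, for both current status and uncensored data, when the number $d$ of covariates and the degree $m$ may grow. For current status data with bounded covariates and coefficients, and inspection times away from zero, the worst-case cost is exponential in $\min(d,\sqrt m)$, up to logarithmic factors in the exponent. The lower bound here assumes the exponential time hypothesis.

Correctly specified current status models are constructed in which the Bernstein likelihood recovers all coefficients from $d^{13}$ observations, while no polynomial-time estimator recovers even the first unless NP = RP. These models have either covariate-dependent inspection or very large hazard ratios. Unconditionally, the likelihood of a correct model can keep $2^d-1$ spurious local maxima as the sample grows. The hardness of fitting and estimation from current status data extends to monotone spline and piecewise exponential baselines.

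**Key Words and Phrases:** Bernstein Polynomial Model, Computational Lower Bound, Cox Regression, Current Status Data, Local Maxima, Monotone Spline.

## 1 Introduction

The baseline in the model of Cox (1972) is traditionally fitted by a step function. The fit is rough but easy to compute. The partial loglikelihood is concave, and with interval censoring the full loglikelihood is jointly concave in the coefficients and the log cumulative hazard (see Pratt, 1981). Huang (1996) proved that the resulting coefficient estimate is efficient for current status data under regularity conditions. Continuous alternatives include piecewise constant hazards (Carstensen, 1996), Bernstein polynomial hazards (Osman and Ghosh, 2012; Panaro et al., 2026) and monotone splines (Wang et al., 2016).

Guan (2019) modeled the density at the covariate value of lowest risk by a mixture of beta densities, and called the fit the maximum approximate Bernstein likelihood estimate (MABLE). He reported that it overcomes identifiability problems of the step-function fit and estimates the coefficients better. He also observed that the loglikelihood is concave in the coefficients and in the mixing weights separately, and concluded that alternating maximization converges to the MABLE. This suggests that the benefits of smoothness carry no serious computational cost.

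In other models such costs are known. Gaussian mixture likelihoods are NP-hard to maximize (Tosh and Dasgupta, 2018) and can have spurious maxima under a correct model (Jin et al., 2016). Zhang et al. (2014) used a worst-case complexity assumption to separate optimal from polynomial-time estimators in sparse regression, among estimators required to be sparse. Those problems have a combinatorial ingredient, either hidden labels or a support set. We know of no such lower bound for ordinary Cox regression with a smooth baseline.

In this paper we show that smoothness alone creates the difficulty. The alternating algorithm need not reach the MABLE from an arbitrary start, and no polynomial-time algorithm can replace it in general unless P = NP. We give a global algorithm whose exponent is nearly optimal under the exponential time hypothesis. We also exhibit models in which the MABLE is accurate but no polynomial-time estimator of any form is, unless NP = RP.

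## 2 Methodology

### 2.1 Proportional Hazards Model

Let $F$, $S=1-F$, $f$ and $\Lambda=-\log S$ describe the event time $T$ at a baseline covariate $x_0\in\mathbb R^d$. Put $g(v)=\log\{-\log(1-v)\}$, $G=g^{-1}$ and $h=g(F)$. The model is
$$P(T\le t\mid x)=G\{u(t,x)\},\qquad u(t,x)=h(t)+\gamma^\top(x-x_0),\qquad \gamma\in\Gamma .$$
Unless stated otherwise, $\Gamma=\mathbb R^d$.

A current status observation consists of $X$, an inspection time $Y$ that is independent of $T$ given $X$, and $\Delta=I(T\le Y)$. Its loglikelihood is $\Delta\log G(u)+(1-\Delta)\log\{1-G(u)\}$, which is concave in $u=u(Y,X)$. With $\eta=e^{\gamma^\top(x-x_0)}$, an uncensored observation $(t,x)$ has loglikelihood
$$\log\{\eta S(t)^{\eta-1}f(t)\}=\log h'(t)+u-e^u. \tag{1}$$

### 2.2 Approximate Bernstein Polynomial Model

Times are scaled to $[0,1]$. Let $\beta_{mj}$ and $\mathcal B_{mj}$ be the density and distribution function of the beta law with shapes $(j+1,m-j+1)$. The model of degree $m$ is $F=\sum_{j=0}^m p_j\mathcal B_{mj}$, where $p=(p_0,\dots,p_{m+1})$ is a probability vector and $p_{m+1}=S(1)$.

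With $P_j=\sum_{i<j}p_i$ and $s=(1-t)/t$,
$$F(t)=\sum_{j=0}^{m+1}P_j\binom{m+1}{j}t^j(1-t)^{m+1-j}=t^{m+1}Q(s), \tag{2}$$
where $Q(s)=\sum_i q_is^i$ and $q_i=\binom{m+1}{i}P_{m+1-i}\ge0$. Every sequence $0=P_0\le\dots\le P_{m+1}\le1$ occurs.

As in Guan (2019), $x_0$ is an observed covariate minimizing $\gamma^\top x$, so that $\eta\ge1$. Our lower bounds hold with the same proofs if $x_0=0$ is fixed instead.

Let $\ell(\gamma,p)$ be the loglikelihood of $n$ observations. For current status data it is concave in $\gamma$ when $p$ and $x_0$ are fixed. It is also concave in $p$, because $\eta\log S$ and $\log(1-S^\eta)$ are concave in $S$. Define
$$\operatorname{gap}(\gamma)=\sup_{\gamma'\in\Gamma,\,p}\ell(\gamma',p)-\sup_p\ell(\gamma,p).$$
A MABLE has gap zero.

### 2.3 A Global Algorithm

The input of an algorithm is a rational data set and the degree $m$, written in unary. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

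We call the problem *bounded* if the data are current status data with $y_i\in[1/4,1]$ and $\|x_i\|_1\le1$, and $\Gamma=[-2,2]^d$.

**Theorem 1.** *Let $0<\alpha<1/2$ and $L=\log\{(m+2)/\alpha\}$. In the bounded problem, a $\gamma$ with $\operatorname{gap}(\gamma)\le\alpha n$ can be found in time*
$$\exp\{CL\min(d,\sqrt{mL},\alpha^{-2})\}$$
*multiplied by a polynomial in the input length.*

## 3 Asymptotic Results

### 3.1 Some Assumptions and Known Facts

RP is the class of problems solvable in randomized polynomial time with one-sided error. The exponential time hypothesis (ETH) says that, for some $a>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{av})$. Randomized ETH says the same of randomized algorithms. Unique 3-SAT is 3-SAT with the promise that there is at most one satisfying assignment. We use three published facts.

**(F1)** For each $a>0$, a 3-CNF formula can be written, in time $2^{av}$ times a polynomial, as a disjunction of at most $2^{av}$ 3-CNF formulas in the same variables, each with $O_a(v)$ clauses (Impagliazzo et al., 2001).

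**(F2)** A randomized polynomial-time algorithm for Unique 3-SAT implies NP = RP (Valiant and Vazirani, 1986).

**(F3)** If Unique 3-SAT has a randomized $O(2^{av})$ algorithm for every $a>0$, then randomized ETH fails (Calabro et al., 2008).

### 3.2 Some Lower Bounds

**Theorem 2.** *Fix $\epsilon\in(0,1)$. It is NP-hard to find a $\gamma$ with $\operatorname{gap}(\gamma)\le n^{1-\epsilon}$*

*(a) in the bounded problem, and for the same data with $\Gamma=\mathbb R^d$;*

*(b) for uncensored data with $\Gamma=\mathbb R^d$.*

*Under ETH, task (a) cannot be done in time $2^{o(d+\sqrt{m/\log m})}$ multiplied by a polynomial in the input length.*

Taking $\alpha=n^{-\epsilon}$ in Theorem 1 shows that, under ETH, the right exponent for the bounded problem is $\min(d,\sqrt m)$ up to logarithmic factors. Taking $\alpha$ constant shows that the tolerance $n^{1-\epsilon}$ in that problem cannot be raised to $\alpha n$ unless P = NP.

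The next theorem concerns random samples from a correct model, and arbitrary estimators. An estimator is given $m$ and the law of $(Y,X)$. It may draw as many independent observations as its running time allows.

**Theorem 3.** *For all large $d$ there are two finite families of current status models, each with finitely supported $(Y,X)$ and a baseline exactly of the form (2):*

*(a) one with $m=d^3$, $\|X\|_1\le1$ and all hazard ratios $\eta\in[1,2]$, in which $Y$ depends on $X$;*

*(b) one with $m\le d^9$ and log hazard ratios $O(d^9)$, in which $Y$ is independent of $X$.*

*Write $\gamma_0$ for the true coefficient vector. Each family has the following properties.*

*(i) For every member and every $n\ge d^{13}$, with probability at least $1-1/d$, every $\gamma$ with $\operatorname{gap}(\gamma)\le1$ satisfies $\|\gamma-\gamma_0\|_\infty\le1/d$.*

*(ii) Unless NP = RP, no randomized estimator running in time polynomial in $d$ satisfies*
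$$P(|\tilde\gamma_1-\gamma_{01}|<1/2)\ge2/3$$
*for all members and all large $d$. Under randomized ETH, none running in time $2^{o(d)}$ does.*

**Remark 1.** The difficulty does not rest on a failure of semiparametric identifiability. In family (a) one can add design points of total probability $2^{-d}$ that identify $\gamma_0$ with the baseline unrestricted. Both (i) and (ii) remain true.

The following result needs no complexity assumption and already applies with one covariate.

**Theorem 4.** *For every $d\ge1$ and $m\ge Cd^2\log(2d)$ there is a current status model with a baseline of the form (2) and hazard ratios in $[1,2]$, in which $\gamma_0$ is identified even with the baseline unrestricted, such that the following holds.*

*Almost surely, for all large $n$, $\ell$ has at least $2^d-1$ local maxima that are not global. Each has $\|\gamma-\gamma_0\|_\infty\ge3/4$. At each, $\ell$ cannot be increased by changing $p$ alone, or by changing $\gamma$ with $p$ and $x_0$ fixed.*

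Thus separate concavity does not give the unique solution asserted in Section 2.2 of Guan (2019).

### 3.3 Other Smooth Baselines

In the models below the class of cumulative hazards is closed under scaling, so we may take $x_0=0$.

**Theorem 5.** *(a) Fix $r\ge1$. Let $\Lambda$ range over the nondecreasing splines of degree $r$ with $\Lambda(0)=0$ and given equally spaced knots, or over those with nondecreasing B-spline coefficients. Then the NP-hardness in Theorem 2(a) holds, and so does Theorem 3(a), with $O(d)$ knots and $n\ge d^{2r+11}$. The case $r=1$ is the piecewise exponential model.*

*(b) Theorems 2(b) and 3(b) hold if $\Lambda$, instead of $F$, has the form (2), with no upper bound on $P_{m+1}$.*

## 4 Examples

### 4.1 Systems of Equations

A *system* consists of at most $K$ equations $a^\top\theta=1$ in $K$ unknowns, where $a\in\{0,\frac14,\frac12,\frac34,1\}^K$ and $\|a\|_1\le2$. A *solution* always means a solution in $\{0,1\}^K$. The system is *paired* if every unknown occurs in an equation $\theta_k+\theta_{k'}=1$.

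Given a 3-CNF formula, take a complementary pair of unknowns for each variable and two further pairs for each clause. Express a clause with literals $l_1,l_2,l_3$ as
$$(l_1+l_2+l_3+z+2z')/4=1,$$
where $z$ and $z'$ come from its two pairs. This has exactly one solution $(z,z')$ if the clause is true, and none otherwise. We obtain a paired system, with $K$ linear in the numbers of variables and clauses, whose solutions correspond one-to-one to the satisfying assignments.

Both examples turn a system into a list of *cells* $(t,x)$, each with a target $\mu$. The list is computable in time polynomial in $K$ and $m$, without knowing a solution. We say that $(\gamma,p)$ *fits within $\delta$* if $|u(t,x)-\mu|\le\delta$ at every cell. The Cox model will enforce the linear equations, and the Bernstein form will force each unknown to be near 0 or 1. Unit vectors are written $e_k$.

### 4.2 An Example with Bounded Hazard Ratios

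Let $d=K$, $w=1/(C_1K)$ and $m\ge C_2K^2\log(2K)$. Here $C_1$ is a large integer, and $C_2$ is chosen large after all other constants. Put $\rho=1/(16K)$ and $\zeta=\exp\{-m/(128K^2)\}$.

For $\tau\in[1/4,3/4]$ let $B_\tau=\mathcal B_{mj}$ with $j=\lfloor(m+1)\tau\rfloor$. Then $B_\tau(t)=P\{\mathrm{Bin}(m+1,t)>(m+1)\tau\}$, so Hoeffding's inequality gives
$$|B_\tau(t)-I(t>\tau)|\le\zeta\quad\text{if }|t-\tau|\ge\rho. \tag{3}$$

Set $t_k=1/4+8k\rho$ for $0\le k<K$, and $t_K=1$. For $1\le k\le K$ set
$$\tau_k=t_{k-1}+4\rho,\quad y_{k0}=\tau_k-\rho,\quad y_{k5}=\tau_k+\rho,\quad v_{k0}=0,\quad v_{k5}=1.$$
For $l=1,\dots,4$, find by bisection a rational $y_{kl}$ such that $v_{kl}=B_{\tau_k}(y_{kl})$ is within $1/m$ of $(l+3)/8$. By (3), $y_{k0}<\dots<y_{k5}$. Put
$$b_k=\tfrac23+2kw,\qquad b_{kl}=b_{k-1}+wv_{kl},\qquad \xi_{kl}=g(b_{kl}+w)-g(b_{kl}).$$
Then $\xi_{kl}$ is of exact order $w$. Let $\tilde\xi_{kl}$ be a rational number within $\zeta w$ of it. There are at most $9K$ cells:

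| Cell | Target | Range |
|---|---|---|
| $(t_k,\,0)$ | $g(b_k)$ | $0\le k\le K$ |
| $(y_{kl},\,\tilde\xi_{kl}e_k)$ | $g(b_{kl})+2\xi_{kl}$ | $1\le k\le K$, $0\le l\le5$ |
| $(t_0,\,a/5)$ | $g(b_0)+(1+a^\top\mathbf 1)/5$ | each equation |

For a solution $\theta$ define $\gamma_\theta=\mathbf 1+\theta$, and let $p_\theta$ be the weights of
$$F_\theta=\tfrac23\mathcal B_{m0}+w\sum_{k=1}^K\{(1-\theta_k)B_{\tau_k-2\rho}+B_{\tau_k}+\theta_kB_{\tau_k+2\rho}\}.$$

**Lemma 1.** *Suppose the observed covariates are nonnegative and include those of the cells.*

*(i) For each solution $\theta$, $(\gamma_\theta,p_\theta)$ fits within $C\zeta$, with $x_0=0$.*

*(ii) If $(\gamma,p)$ fits within $\delta\in[\zeta,cK^{-4}]$, then $\|\gamma-\gamma_\theta\|_\infty\le CK^4\delta$ for some solution $\theta$.*

Under $\gamma_\theta$ the hazard ratios of the cells lie in $[1,e^{3/5}]\subset[1,2]$.

### 4.3 An Example with a Steep Baseline

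Let the system be paired and $K$ large. Put
$$d=K+1,\quad M=K^6,\quad m+1=K^9,\quad \lambda=10^{-5},\quad \omega=1+1/M,\quad s_k=2+\frac{k}{2K}.$$
The $k$th *window*, $1\le k\le K$, consists of the five times at which $s=(1-t)/t$ equals $s_k\omega^l$, $l=0,\dots,4$. We also use the times $t'=1/3$ and $t''=2/5$. These $5K+2$ times lie in $[1/4,2/5]$ and are at least $c/M$ apart.

Define $\psi(t)\in\mathbb R^d$ by
$$\psi_k(t)=\log\{1+\lambda(s/s_k)^M\}\quad(k\le K),\qquad \psi_d(t)=\log\{t^{m+1}(1+s+\dots+s^{M-1})/2\}.$$
Let $x(t)$ be rational with $\|x(t)+\psi(t)\|_\infty\le2^{-K}$. At $t'$ and $t''$ we have $\psi_k<2^{-K}$ for $k\le K$, and there we take $x_k=0$.

The cells are $(t,x(t))$ for the $5K+2$ times, and $(t',x(t')+(a,-1))$ for each equation. All targets are zero. For a solution $\theta$ put
$$\gamma_\theta=(\theta,1),\qquad F_\theta(t)=\exp\{\gamma_\theta^\top\psi(t)\}.$$

**Lemma 2.** *Suppose the observed covariates are those of the cells, $0$, and possibly $x(t')+e_d$.*

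*(i) For each solution $\theta$, $F_\theta$ has the form (2), with weights $p_\theta$ and $\deg Q<(K+1)M$. Moreover $F_\theta(2/5)\le2^{-m}$, $F_\theta(1)=1/2$ and $F_\theta'(1)=m/2$. The pair $(\gamma_\theta,p_\theta)$ fits within $CK2^{-K}$, with $x_0=0$.*

*(ii) If $(\gamma,p)$ fits within $\delta\in[K^{-3},c]$ and $|\gamma_d-1|\le\delta$, then $\|\gamma-\gamma_\theta\|_\infty\le C\delta$ for some solution $\theta$.*

Part (ii) uses the failure of fractional entrywise powers to preserve positive semidefiniteness, an idea found in FitzGerald and Horn (1977).

## 5 Concluding Remarks

The Cox likelihood is concave in $(\gamma,h)$, while the baselines studied here form convex sets on the scale of $F$ or $\Lambda$. This mismatch is the source of the lower bounds. Expanding $h$ itself in a basis, as in McLain and Ghosh (2013), preserves joint concavity. By Theorem 3, however, no polynomial-time method can match the MABLE in all correct Bernstein models unless NP = RP.

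The results are worst-case, and the designs are artificial. They do not contradict the simulations of Guan (2019), nor exclude good behavior of the alternating algorithm when it starts from a consistent estimate in a regular design. For fixed $d$, Theorem 1 gives a polynomial-time global method for the bounded problem.

## 6 Appendix

### 6.1 Proof of Lemma 1

(i) We have (3), and also $1-\mathcal B_{m0}(1/4)\le\zeta$. Hence $F_\theta(t_k)$ is within $\zeta$ of $b_k$, and $F_\theta(y_{kl})$ is within $\zeta$ of $b_{kl}+(1-\theta_k)w$. Applying $g$ and adding $\gamma_\theta^\top x$ gives the targets up to $O(\zeta)$.

(ii) Put $\theta=\gamma-\mathbf 1$, now a real vector.

*Step 1: monotonicity.* The inequalities $h(t_{k-1})\le h(y_{k0})$ and $h(y_{k5})\le h(t_k)$ give
$$\gamma_k\tilde\xi_{k0}\le2\xi_{k0}+2\delta,\qquad \gamma_k\tilde\xi_{k5}\ge\xi_{k5}-2\delta.$$
So $-CK\delta\le\theta_k\le1+CK\delta$. In particular every $\gamma_k$ is positive, and $x_0=0$. In Steps 2 and 3 we fix $k$ with $\theta_k\in[0,1]$ and drop it from the subscripts where possible.

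*Step 2: an inequality valid for every $p$.* Let $\beta_{mj}=B_\tau'$ and $z=\operatorname{logit}t$. The ratio $f/\beta_{mj}$ is a nonnegative combination of the functions $e^{(i-j)z}$, so it is convex in $z$. For $l=1,2,3$, its mean under $\beta_{mj}$ conditioned on $[y_l,y_{l+1}]$ is
$$A_l=\frac{F(y_{l+1})-F(y_l)}{v_{l+1}-v_l}.$$
Let $\bar z_l$ be the corresponding mean of $z$. The convex function lies below its chord on the middle interval, and above the extension of that chord on the other two. Taking means yields
$$A_3-A_2\ge\kappa(A_2-A_1),\qquad \kappa=\frac{\bar z_3-\bar z_2}{\bar z_2-\bar z_1}. \tag{4}$$

By the Berry–Esseen theorem for the binomial law, as $m\to\infty$,
$$\sqrt{m\tau(1-\tau)}\,\{\operatorname{logit}B_\tau^{-1}(v)-\operatorname{logit}\tau\}\to\Phi^{-1}(v),$$
uniformly in $\tau\in[1/4,3/4]$ and $v\in[1/4,15/16]$. Therefore $\kappa$ converges uniformly to $(I_3-I_2)/(I_2-I_1)$, where $I_l=\int_{(l+3)/8}^{(l+4)/8}\Phi^{-1}$. This limit exceeds 1, because $\Phi^{-1}$ is increasing and strictly convex on $[1/2,1)$. Thus $1+c\le\kappa\le C$ once $C_2$ is large.

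*Step 3: intermediate values violate (4).* The fit gives $F(y_l)=\varphi(b_{kl})+O(\delta)$, where
$$\varphi(b)=G\{(1-\theta_k)g(b+w)+\theta_kg(b)\}.$$
The function $\varphi(b)-b-(1-\theta_k)w$ is analytic in $(b,\theta_k,w)$ near $[2/3,3/4]\times[0,1]\times[0,1/10]$. It vanishes at $\theta_k=0$ and $\theta_k=1$, and to second order at $w=0$. It therefore equals $\theta_k(1-\theta_k)w^2W(b,\theta_k,w)$ with $W$ analytic.

Taylor expansion in $w$ gives $W(b,\theta_k,0)=g''(b)/\{2g'(b)\}$. With $\Lambda=-\log(1-b)>1$ we have $\log g'=\Lambda-\log\Lambda$, and hence
$$(g''/g')''=e^{3\Lambda}\left(2-\frac2\Lambda+\frac3{\Lambda^2}-\frac2{\Lambda^3}\right)>0.$$
So there is $V\in[c,C]$ such that, uniformly in $v\in[0,1]$,
$$\frac{d^2}{dv^2}\varphi(b_{k-1}+wv)=\theta_k(1-\theta_k)w^4\{V+O(w)\}.$$
By the mean value theorem for divided differences, both $A_2-A_1$ and $A_3-A_2$ have the form
$$\tfrac18\theta_k(1-\theta_k)w^4\{V+O(w+1/m)\}+O(\delta).$$
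The implied constants do not depend on $C_1$ or $C_2$. For large $C_1$ and $C_2$, (4) now forces $\theta_k(1-\theta_k)\le Cw^{-4}\delta$.

*Step 4: rounding.* By Steps 1 and 3, $\|\theta-\theta^\circ\|_\infty\le CK^4\delta$ for some $\theta^\circ\in\{0,1\}^K$. The cells at $t_0$ give $|a^\top\theta-1|\le10\delta$ for each equation. Thus $|a^\top\theta^\circ-1|<1/4$. This number is a multiple of $1/4$, so it is zero. ∎

### 6.2 Proof of Lemma 2

(i) Write $\prod_{k:\theta_k=1}(1+\lambda s_k^{-M}s^M)=\sum_iE_is^{iM}$. Since $E_1\le K2^{-M}\le1$, we have $E_{i+1}\le E_1E_i\le E_i$. Multiplication by $1+\dots+s^{M-1}$ repeats each coefficient $M$ times.

Hence the $q_i$ are nonincreasing, $q_0=q_1=1/2$, and $\deg Q<(K+1)M<m/2$. It follows that $q_i/\binom{m+1}{i}$ is nonincreasing, which gives (2). Also $F_\theta(1)=q_0$ and $F_\theta'(1)=(m+1)q_0-q_1=m/2$.

Since $\deg Q=o(m)$, we have $F_\theta(2/5)\le2^{-m}$. So every nonzero observed covariate has $\gamma_\theta^\top x>0$, and $h=\log F_\theta+O(2^{-m})$ at the cells. The fit follows.

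(ii) The covariate 0 is observed, so $\gamma^\top x_0\le0$. The cell $(t',x(t'))$ then gives
$$h(t')\le\delta-\gamma_dx_d(t')\le-m/2.$$
All windows precede $t'$, so $h=\log F+O(e^{-m/2})$ on them.

Put $\theta=(\gamma_1,\dots,\gamma_K)$ and $\delta'=\delta+K2^{-K}\|\theta\|_\infty$. In window $k$ the fit gives
$$\log Q(s)=\gamma^\top x_0+\gamma^\top\psi(t)-(m+1)\log t+O(\delta').$$
For $j\le K$ with $j\ne k$, we have $|\log(s/s_j)|\ge c/K$ in this window. So $\psi_j$ is within $2^{-K}$ of an affine function of $\log s$ there. The functions $\psi_d$ and $(m+1)\log t$ have second derivatives $O(m)$ in $\log s$, so they are affine on the window up to $O(m/M^2)=O(K^{-3})$. With $\nu=\omega^M\in[2,3]$, there are therefore $A,b>0$ such that
$$Q(s_k\omega^l)=Ab^l(1+\lambda\nu^l)^{\theta_k}e^{O(\delta')},\qquad l=0,\dots,4. \tag{5}$$

The Cauchy–Schwarz inequality gives $Q(s_k)Q(s_k\omega^2)\ge Q(s_k\omega)^2$. Since $(1+\lambda)(1+\lambda\nu^2)-(1+\lambda\nu)^2\ge\lambda$, (5) implies $\theta_k\ge-C\delta'$.

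The equation cells give $|a^\top\theta-1|\le3\delta$. The system is paired, so $\theta_k\le1+C\delta'$ as well. For large $K$ these bounds imply $\|\theta\|_\infty\le2$, and hence $\delta'\le2\delta$.

Now suppose $\theta_k\in[0,1]$. Let $\chi(z)=(z-1)^2(z-\nu)^2=\sum_{l=0}^4\chi_lz^l$. Then
$$\sum_l\chi_lb^{-l}Q(s_k\omega^l)=\sum_iq_is_k^i\,\chi(\omega^i/b)\ge0. \tag{6}$$
We have $\chi(\nu^2)\ge36$ and $\chi(\nu^i)\le81^i$. Also $|\binom{\theta_k}{i}|\le\theta_k(1-\theta_k)/2$ for $i\ge2$. The binomial series therefore gives
$$\begin{aligned}\sum_l\chi_l(1+\lambda\nu^l)^{\theta_k}&=\sum_{i\ge2}\binom{\theta_k}{i}\lambda^i\chi(\nu^i)\\&\le\frac{\theta_k(1-\theta_k)}2\Big\{-36\lambda^2+\sum_{i\ge3}(81\lambda)^i\Big\}\le-15\lambda^2\theta_k(1-\theta_k).\end{aligned}$$
With (5) and (6), this yields $\theta_k(1-\theta_k)\le C\delta$. Rounding as in Step 4 above completes the proof. ∎

### 6.3 Proof of Theorem 1

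It suffices to reach gap $C\alpha n$. All hazard ratios lie in $[1,e^4]$. Let $p^\circ$ correspond to $F(t)=t/2$, so that $\ell(\gamma,p^\circ)\ge-Cn$. By concavity in $p$, and because $\ell\le0$,
$$\tilde\ell(\gamma,p):=\ell\{\gamma,(1-\alpha)p+\alpha p^\circ\}\ge\ell(\gamma,p)-C\alpha n.$$
The mixed baseline has $F,S\ge\alpha/8$ on $[1/4,1]$. Thus $\tilde\ell/n$ is $C/\alpha$-Lipschitz in $\gamma$ and in $F$, both in the supremum norm. It is enough to search a $C\alpha^2$-net of one argument and maximize over the other.

For fixed $\gamma$ this is one concave program. For fixed $p$ it is $n$ concave programs, one on each polytope $\{\gamma\in\Gamma:\gamma^\top(x_j-x_i)\ge0\text{ for all }j\}$. Each has a Lipschitz objective and is solved to accuracy $\alpha n$ by the ellipsoid method, in time polynomial in the input length and $L$.

We use the smallest of three nets. The first is a grid for $\gamma$, with $(C/\alpha^2)^d$ points. The second rounds each $P_j$ down to a multiple of $\alpha^2$. By (2) this moves $F$ by at most $\alpha^2$, and there are at most $(m+2)^{1/\alpha^2}$ outcomes.

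The third uses moment matching, in the manner of Ghosal and van der Vaart (2001). Let $\mathcal L_i$ be the orthonormal Legendre polynomials on $[0,1]$. They are eigenfunctions of the operator $\phi\mapsto(m+1)^{-1}\sum_j\langle\beta_{mj},\phi\rangle\beta_{mj}$, and its eigenvalues (Derriennic, 1981) give, for $i\le m$,
$$\frac1{m+1}\sum_{j=0}^m\langle\beta_{mj},\mathcal L_i\rangle^2=\prod_{l=1}^i\frac{m+1-l}{m+1+l}\le e^{-i^2/(m+1)}.$$
By Carathéodory's theorem, some $\tilde p$ with at most $k+2$ nonzero entries reproduces the Legendre coefficients of $f$ of orders $0,\dots,k$. For this $\tilde p$,
$$\|F-\tilde F\|_\infty\le\|f-\tilde f\|_2\le2(m+1)e^{-k^2/(2m+2)},$$
which is at most $\alpha^2$ for $k=\lceil C\sqrt{mL}\rceil$. Rounding $\tilde p$ as in the second net leaves at most $k+3$ nonzero entries. The resulting vectors can be enumerated, and there are at most $e^{CkL}$ of them. ∎

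### 6.4 Proof of Theorem 2

Group current status data by the value of $(y,x)$. Let group $i$ have size $n_i$, event frequency $\hat\pi_i$ and fitted probability $\pi_i$. Then $\ell$ is a constant minus
$$D(\gamma,p)=\sum_in_i\,\mathrm{KL}(\hat\pi_i,\pi_i)\ge2\sum_in_i(\hat\pi_i-\pi_i)^2, \tag{7}$$
where KL is the Bernoulli divergence and the inequality is Pinsker's.

Take the system of a formula, with $K$ large. We show that if it has a solution, then any $\gamma$ with the stated gap rounds to one. Checking the rounded vector then decides satisfiability.

**(a)** Use Section 4.2 with $m=\lceil C_2K^2\log(2K)\rceil$. Place $R=K^{\lceil10/\epsilon\rceil}$ subjects in each cell, with a number of events within 1 of $RG(\mu)$. Let $\alpha=c'K^{-9/2}$ for a small constant $c'$. For large $C_2$ and $K$ we have $\zeta\le\alpha$, $1/R\le\alpha$ and $n^{-\epsilon}\le\alpha^2$.

The numbers $G(\mu)$ are bounded away from 0 and 1. Lemma 1(i) therefore gives $D(\gamma_\theta,p_\theta)\le Cn\alpha^2$. If $\operatorname{gap}(\gamma)\le n^{1-\epsilon}$, it follows that $D(\gamma,p)\le Cn\alpha^2$ for some $p$.

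By (7), this pair fits within $C\sqrt K\alpha=Cc'K^{-4}$. For small $c'$, Lemma 1(ii) shows that $\gamma-\mathbf 1$ rounds to a solution. Since $d+\sqrt{m/\log m}=O(K)$, the ETH bound follows from (F1).

**(b)** Put $H(t)=th'(t)/(m+1)=tf/\{(m+1)S\Lambda\}$. Differentiating (2), and the analogous expansion of $S$, gives
$$\frac{tf}{F}=m+1-\frac1{1-t}\,\frac{sQ'(s)}{Q(s)}\le m+1,\qquad (1-t)f\le(m+1)S. \tag{8}$$
For $t\in[1/4,1/2]$ we also have $f\le\max_j\beta_{mj}\le C\sqrt m$. Using $\Lambda\ge F$, we bound $H(t)$ on this interval in three cases:

- If $F\le m^{-1/4}$, then $H\le1/S\le1+2m^{-1/4}$.
- If $S\le m^{-1/4}$, then $H\le1/\Lambda\le4/\log m$.
- Otherwise $SF\ge m^{-1/4}/2$, and $H\le Cm^{-1/4}$.

Hence, for every $p$ with $F\not\equiv0$ and for large $m$,
$$H\le1+2m^{-1/4},\qquad\text{and}\qquad H\ge1/2\ \text{ implies }\ F\le m^{-1/4}. \tag{9}$$
For the baseline $F_\theta$ of Section 4.3, (8) and $S\Lambda\le F$ give
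$$H\ge1-\frac{2\deg Q}{m+1}\ge1-CK^{-2}\quad\text{on }[1/4,1/2]. \tag{10}$$

Take $R=K^{\lceil3/\epsilon\rceil}$ uncensored observations at each cell of Section 4.3, and one more at $(t,x)=(1,0)$. Then $n^{1-\epsilon}\le R/K$ for large $K$. The last observation has likelihood $m/2$ under $(\gamma_\theta,p_\theta)$. Under any parameter its likelihood is at most $(m+1)\eta S^{\eta-1}(1-S)\le m+1$, because $\eta\ge1$.

By (1), each cell contributes a constant plus
$$R\{\log H(t)-(e^u-1-u)\}.$$
The expression in braces is always at most $CK^{-2}$, by (9). Under $(\gamma_\theta,p_\theta)$ it is at least $-CK^{-2}$, by (10) and Lemma 2(i). There are at most $7K$ cells. So if $\operatorname{gap}(\gamma)\le R/K$, some $p$ makes each of these expressions at least $-C/K$. Consequently, at every cell,
$$|u|\le CK^{-1/2},\qquad H\ge1-C/K.$$

It remains to control $\gamma_d$. By (9), $F\le m^{-1/4}$ at $t'$ and $t''$. At $t'$ we therefore have $tf/\{(m+1)F\}\ge HS\ge1-C/K$. By (8), $sQ'/Q\le Cm/K$ at $s=2$. The same bound holds for $s\le2$, since $\log Q$ is convex in $\log s$. Thus
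$$h(t'')-h(t')=(m+1)\{\log(6/5)+O(1/K)\}.$$
The difference $x_d(t')-x_d(t'')$ has the same expansion, and the other coordinates of $x(t')$ and $x(t'')$ vanish. Since $u$ is bounded at both cells, $\gamma_d=1+O(1/K)$. Lemma 2(ii) now applies with $\delta=CK^{-1/2}$. ∎

### 6.5 Proof of Theorem 3

Each family has one member for each paired system with exactly one solution $\theta$. Its true parameter is $(\gamma_\theta,p_\theta)$.

For (a), use Section 4.2 with $m=d^3$, and let $(Y,X)$ be uniform on the cells.

For (b), use Section 4.3 and add the cell $(t',x(t')+e_d)$ with target 1. A fit within $\delta$ then implies $|\gamma_d-1|\le2\delta$. Let $Y$ be uniform on the times of the cells together with 1. Independently, let $X$ be uniform on the covariates of the cells together with 0.

**(i)** The design is uniform on $N$ points, where $N\le9d$ in (a) and $N\le Cd^2$ in (b). Let $\pi_i^0$ be the true event probabilities. By Chernoff's bounds, outside an event of probability at most $Ne^{-n/(8N)}+2N/n\le1/d$, all groups satisfy
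$$n_i\ge n/(2N),\qquad n_i\,\mathrm{KL}(\hat\pi_i,\pi_i^0)\le\log n.$$
If $\operatorname{gap}(\gamma)\le1$, then $D(\gamma,p)\le2N\log n$ for some $p$. By (7), every fitted probability is within $CN\sqrt{\log n/n}$ of the true one.

For $n\ge d^{13}$ we may therefore apply Lemma 1(ii) with $\delta=Cd^{-11/2}\sqrt{\log d}$, or Lemma 2(ii) with $\delta=d^{-2}$. In both cases the error is at most $1/d$ for large $d$.

**(ii)** We simulate the data from the formula alone, a device used for learning problems by Pitt and Valiant (1988). We first check that every true event probability can be computed to within $Ce^{-cd}$ without knowing $\theta$.

At a cell, use $G(\mu)$. This covers (a). In (b), suppose $x$ belongs to a cell at time $t$, and let $y\ne t$ be an inspection time. By (10) and monotonicity, $|h(y)-h(t)|\ge cm/M\ge cK^3$. So we may use the probability $I(y>t)$. For $x=0$, Lemma 2(i) lets us use 0 if $y<1$ and $1/2$ if $y=1$.

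Consequently $2^{o(d)}$ simulated observations are within total variation distance $o(1)$ of real ones. Suppose an estimator as in (ii) exists. On the system of a uniquely satisfiable formula, it recovers $\theta_1$ from simulated data with probability at least $3/5$. Relabeling the unknowns gives another member of the family, so the same holds for every $\theta_k$.

Take a majority over $Cd$ runs for each coordinate, stopping each run at the time bound. Accept only if the resulting vector solves the system. This decides Unique 3-SAT with one-sided error. Polynomial running time then gives NP = RP by (F2).

For running time $2^{o(d)}$, first apply (F1). Each resulting formula has at most one satisfying assignment and has $d=O_a(v)$. So randomized ETH fails by (F3).

For Remark 1, add the points $(t_0,e_k/5)$, $1\le k\le d$. Together with $(t_0,0)$ they identify $\gamma_0$. In (i), the bound on $n_i\mathrm{KL}$ also holds for these groups, and the lower bound on $n_i$ is needed only at the original cells. In (ii), omitting these points from the simulation costs $2^{-d}$ in total variation per observation. ∎

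### 6.6 Proof of Theorem 4

Use Section 4.2 with no equations, so that every $\theta\in\{0,1\}^d$ is a solution. Take the true parameter from $\theta=0$, so that the true coefficient vector is $\mathbf 1$. Let $\sigma=c'd^{-9}$ with $c'$ small, and choose $C_2$ so that $\zeta^2\le\sigma$. Spread probability $1-\sigma$ uniformly over the cells, and probability $\sigma$ uniformly over the points $(t_0,e_k/5)$. As above, the coefficients are identified.

By the strong law and Lemma 1(i), almost surely for large $n$ we have $D(\gamma_\theta,p_\theta)\le C\sigma n$ for all $\theta$. By (7), any pair with $D\le C\sigma n$ fits within $C\sqrt{d\sigma}$. For small $c'$, Lemma 1(ii) places its $\gamma$ within $1/8$ of a point of $\{1,2\}^d$.

For each $\theta$, minimize the lower semicontinuous function $D$ over the compact set of pairs with $\|\gamma-\gamma_\theta\|_\infty\le1/4$. A minimizer has $D\le C\sigma n$, so $\|\gamma-\gamma_\theta\|_\infty\le1/8$. It is therefore a local maximum of $\ell$. Near it $x_0=0$, and separate concavity shows that neither coordinate step can increase $\ell$.

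If $\theta_k=1$, this maximum has $\gamma_k\ge7/4$. Its linear predictors at $(t_0,e_k/5)$ and $(t_0,0)$ differ by at least $7/20$, whereas the true difference is $4/20$. By (7), $D\ge c\sigma n/d$ for large $n$. At the true parameter $D=o(n)$. So none of the $2^d-1$ maxima with $\theta\ne0$ is global. ∎

### 6.7 Proof of Theorem 5

**(a)** Constants may now depend on $r$. It suffices to prove Lemma 1 for large $K$, with $\zeta=2^{-K}$ and with $K^{r+3}$ in place of $K^4$. The proofs of Theorems 2(a) and 3(a) then apply, with $\alpha=c'K^{-r-7/2}$ and $R=K^{\lceil(2r+8)/\epsilon\rceil}$ in the former, and $n\ge d^{2r+11}$ in the latter.

Rescale time so that the knots are the integers in $[0,2J]$, where $J=(2r+2)K$. Put $t_k=J+(2r+2)k$ and $j_k=t_{k-1}+r+1$. Let $U_k$ be the sum of the $r+1$ cardinal B-splines that are nonzero on $(j_k,j_k+1)$. It equals 1 on that interval and vanishes outside $(t_{k-1},t_k)$. Define
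$$\gamma_\theta=\mathbf 1+\theta,\qquad \Lambda_\theta(t)=J^{-1}\Big\{t+\sum_k(1-\theta_k)U_k(t)\Big\}.$$
The cardinal B-spline coefficients of $t$ increase in unit steps, and we add 0 or 1 to each. So the coefficients of $\Lambda_\theta$ are nondecreasing.

Let $\xi(y)=\log(1+1/y)$, and let $\tilde\xi(y)$ be a rational number within $\zeta/J$ of it. Use the following cells:

| Cell | Target | Range |
|---|---|---|
| $(t_k,\,0)$ | $\log(t_k/J)$ | $0\le k\le K$ |
| $(y,\,\tilde\xi(y)e_k)$ | $\log(y/J)+2\xi(y)$ | $y=j_k+l/(r+1)$, $1\le k\le K$, $0\le l\le r+1$ |
| $(t_0,\,a/5)$ | $(1+a^\top\mathbf 1)/5$ | each equation |

Each solution fits within $C\zeta$.

Conversely, suppose $(\mathbf 1+\theta,\Lambda)$ fits within $\delta\in[\zeta,1/J]$. Monotonicity between $t_{k-1}$ and $t_k$ gives $|\theta_k|\le C$. At the $r+2$ points in $[j_k,j_k+1]$ we then have
$$J\Lambda(y)=\varphi(y)+O(J\delta),\qquad \varphi(y)=y(1+1/y)^{1-\theta_k}.$$
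In the binomial series of $\varphi$, every term after the affine part has the factor $\theta_k(1-\theta_k)$. Termwise differentiation gives
$$|\varphi^{(r+1)}(y)|=\tfrac12(r+1)!\,|\theta_k(1-\theta_k)|\,y^{-r-2}\{1+O(1/J)\}.$$
But $\Lambda$ is a polynomial of degree at most $r$ on this interval, so its $(r+1)$th difference at these points is zero. Hence $|\theta_k(1-\theta_k)|\le CJ^{r+3}\delta$, and rounding finishes the argument as before.

**(b)** Use Section 4.3 with $\Lambda_\theta=\exp(\gamma_\theta^\top\psi)$. Now $h=\log\{t^{m+1}Q(s)\}$ exactly. So Lemma 2 holds with $\Lambda$ in place of $F$, and its proof no longer needs the baseline to be small.

In Section 6.4 the first relation in (8) holds for $t\Lambda'/\Lambda=th'$. It gives $H\le1$, the bound (10), and the estimate of $\gamma_d$ directly. The observation at $(1,0)$ has likelihood at most $m+1$ in general, and $(m/2)e^{-1/2}$ under $\Lambda_\theta$. In Section 6.5 the event probability at $(1,0)$ becomes $1-e^{-1/2}$. The rest of both proofs is unchanged. ∎

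## References

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of unique $k$-SAT: An isolation lemma for $k$-CNFs. *J. Comput. System Sci.*, 74:386–393.

Carstensen, B. (1996). Regression models for interval censored survival data: Application to HIV infection in Danish homosexual men. *Stat. Med.*, 15:2177–2189.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B*, 34:187–220.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 31:325–343.

FitzGerald, C. H. and Horn, R. A. (1977). On fractional Hadamard powers of positive definite matrices. *J. Math. Anal. Appl.*, 61:633–642.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29:1233–1263.

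Guan, Z. (2019). Maximum approximate Bernstein likelihood estimation in proportional hazard model for interval-censored data. arXiv:1906.08882.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.*, 24:540–568.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29.

McLain, A. C. and Ghosh, S. K. (2013). Efficient sieve maximum likelihood estimation of time-transformation models. *J. Stat. Theory Pract.*, 7:285–303.

Osman, M. and Ghosh, S. K. (2012). Nonparametric regression models for right-censored data using Bernstein polynomials. *Comput. Statist. Data Anal.*, 56:559–573.

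Panaro, R. V., Mayrink, V., and Demarqui, F. (2026). Using the spsurv R package for semi-parametric time-to-event analysis. arXiv:2609.34874.

Pitt, L. and Valiant, L. G. (1988). Computational limitations on learning from examples. *J. ACM*, 35:965–984.

Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.*, 76:103–106.

Tosh, C. and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *J. Mach. Learn. Res.*, 18(175):1–11.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93.

Wang, L., McMahan, C. S., Hudgens, M. G., and Qureshi, Z. P. (2016). A flexible, computationally efficient method for fitting the proportional hazards model to interval-censored data. *Biometrics*, 72:222–231.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proceedings of the 27th Conference on Learning Theory*; arXiv:1402.1918.
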